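\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\makeatletter
\renewcommand\@biblabel[1]{}
\makeatother
\title{Sign-preserving analysis of regression discontinuity designs when censoring is informative but unaffected by treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Regression discontinuity (RD) designs avoid the assumption of no unmeasured confounders. With a censored outcome, however, standard RD methods assume independent censoring, which is equally unverifiable. We ask what can be guaranteed when censoring is unaffected by treatment but may depend arbitrarily on the potential lifetimes. Kaplan--Meier and doubly robust estimators can then report a benefit from a treatment that shortens many lives and lengthens none. For bounded monotone outcomes up to a fixed horizon, we characterize the bounded censoring unbiased transformations that never reverse the sign of the effect. The most efficient of them is the doubly robust transformation with its mean residual life pooled across the cutoff and capped. Under a known curvature bound, the resulting test controls directional errors asymptotically, even if its bounded working models are wrong. Against local alternatives with independent censoring, it attains the largest asymptotic maximin power of any test with this guarantee, provided that the baseline law is regular and the working models are consistent. No convergence rate is required. This determines the exact price of the guarantee. For restricted mean survival time the price is zero whenever the censoring hazard is at most the reciprocal of the time left to the horizon. For the probability of a rare event it can be arbitrarily large.
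\end{abstract}

\section{Introduction}

When treatment is triggered by a clinical measurement crossing a cutoff, patients just above and just below the cutoff are comparable. The regression discontinuity (RD) design uses this fact to estimate a causal effect without measuring confounders (Hahn, Todd and Van der Klaauw, 2001; Lee, 2008).

Cho, Hu and Ghosh (2019) extend the design to right-censored outcomes. They apply local linear regression to a censoring unbiased transformation, and show that a correctly specified doubly robust (DR) transformation is at least as efficient as inverse probability of censoring weighting (IPCW). Schuessler et al.\ (2026) allow covariates and nonparametric working models. Both papers assume that censoring is independent of the lifetime given recorded variables, which data cannot confirm (Tsiatis, 1975). Thus the design removes one unverifiable assumption and the analysis brings in another. Much can rest on it: in the prostate cancer screening sample of Cho, Hu and Ghosh (2019), 78.6\% of the death times are censored.

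Two familiar remedies are to specify the dependence (Zheng and Klein, 1995) or to report bounds (Peterson, 1976; Wang et al., 2025). The first needs another assumption, and the second gives up point estimation even when censoring is independent. We instead require two things of a single procedure. If censoring is independent, it should estimate the average effect. However informative censoring may be, it should not declare a benefit when nobody benefits, or a harm when nobody is harmed. We keep the assumption of Cho, Hu and Ghosh (2019) that treatment does not change the censoring time, and we consider bounded monotone functions of the lifetime up to a fixed horizon.

Any estimator that is consistent under independent censoring with a separate censoring law on each side of the cutoff fails the second requirement (Theorem 1). We find all bounded transformations that meet both requirements (Theorem 2) and the most efficient of them (Theorem 3). For restricted mean survival time, the rule is to use the same DR transformation on both sides, with the mean residual life capped at the reciprocal of the censoring hazard. Under a known curvature bound, the resulting test controls directional errors asymptotically, uniformly over the dependence and for arbitrary bounded working models (Theorem 4).

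Our main result is that this test cannot be improved (Theorem 5). Consider local alternatives with independent censoring around a regular baseline law, and suppose that the working models are consistent. Then the test attains the asymptotic maximin power among \emph{all} tests that control directional errors, with the exact constant. The competing tests need not be linear or based on a transformation.

Several earlier ideas lie behind this work. Asking for nonnegative weights on individual effects is familiar from instrumental variables (Imbens and Angrist, 1994; Blandhol et al., 2022). Oakes (1993) discusses how postponing a death can lower a Kaplan--Meier estimate. Monotone scores are used in randomization tests (Rosenbaum, 2002; Caughey et al., 2023), and by Magirr and Burman (2019) to prevent wrong-sign conclusions from weighted logrank tests. Those works do not address efficient estimation of an average effect under the sign constraint. Our kernel is that of Sacks and Ylvisaker (1978), and our treatment of smoothing bias follows Donoho (1994) and Armstrong and Koles\'ar (2018). The new ingredients are the capped transformation and the informative censoring mechanism that is least favorable for it.

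Section 2 reviews the transformation approach, and Section 3 states the assumptions and the sign reversal. Section 4 gives the method and its theory, Section 5 computes the cost in examples, and Section 6 concludes. Proofs are in the Supplementary Materials.

\section{Review of RD design for censored data}

Let $W\in[-1,1]$ be the forcing variable, with cutoff $0$. Let $X$ be a possibly empty vector of baseline covariates. The time horizon is $1$. Times take values in $(0,1]\cup\{\infty\}$, where $\infty$ means beyond the horizon, and integrals over time are over $[0,1]$.

For a subject at the cutoff, let $T^+$ and $T^-$ be the lifetimes if the subject is classed above and below it. In a sharp design these are the potential outcomes $T^{(1)}$ and $T^{(0)}$. In a fuzzy design the treatments received are $Z^-\le Z^+$, and $T^\pm=T^{(Z^\pm)}$.

The outcome is $H(T)$. We assume $H(t)=\int_0^tH'(u)du$ for $t\le1$, with $H'\ge0$ bounded, and that $H(\infty)$ is finite, positive and at least $H(1)$. Write $dH$ for the measure with density $H'$ and an atom of size $H(\infty)-H(1)$ at $1$, so that $H(T)=\int I(T>t)dH(t)$. Examples are $T\wedge1$, $I(T>1)$ and $\log\{1+(T\wedge1)/t_0\}$. With $S_\pm(t)=P(T^\pm>t|X)$ and $\tau=S_+-S_-$, the effect at the cutoff is
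\[
\theta=E\{H(T^+)-H(T^-)\}=E\int\tau(t)\,dH(t).
\]
Here and below, dependence on $X$ is suppressed. In a fuzzy design the complier effect is $\theta/P(Z^+>Z^-)$, which has the same sign as $\theta$.

With censoring time $C$, the record of a subject is $O=(X,\tilde T,\Delta)$, where $\tilde T=T\wedge C$ and $\Delta=I(T\le C)$. Let $\lambda(t,x)$ be a bounded working hazard for $C$ and let $G(t)=\exp(-\int_0^t\lambda)$. A function of $O$ is \emph{censoring unbiased} for $\lambda$ if its mean is $H(t)$ whenever $X=x$ and $T=t$ are fixed and $C$ has hazard $\lambda(\cdot,x)$ (Fan and Gijbels, 1994). For a bounded function $r(t,x)$, put
\begin{equation}\label{Y}
Y_{\lambda,r}(O)=\int\frac{I(\tilde T>t)}{G(t)}dH(t)+\int\frac{r(t)}{G(t)}dM_G(t),
\end{equation}
where $M_G(t)=I(\tilde T\le t,\Delta=0)-\int_0^tI(\tilde T>u)\lambda(u)du$. Classes of this kind are studied by Suzukawa (2004).

Let $S$ be the survival function of $T$ given $X$. Let $m(t)$ and $v(t)$ be the mean and variance of $H(T)-H(t)$ given $X$ and $T>t$. We call $m$ the mean residual life. The choice $r=-H$ gives IPCW, $r=0$ gives the transformation of Leurgans (1987), and $r=m$ gives the DR transformation (Rubin and Van der Laan, 2007).

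We use three standard identities. On $\{T>u\}$ we have $I(C>u)/G(u)=1-\int_0^udM_G/G$. Integrating against $I(T>u)dH(u)$ gives
\begin{equation}\label{rep}
Y_{\lambda,r}-H(T)=-\int\frac{H(T)-H(t)-r(t)}{G(t)}dM_G(t).
\end{equation}
If $C$ has hazard $\lambda$ given $(X,T)$, then $M_G$ is a martingale given $(X,T)$. Hence $Y_{\lambda,r}$ is censoring unbiased and
\begin{equation}\label{var}
E[\{Y_{\lambda,r}-H(T)\}^2|X]=\int S\{v+(m-r)^2\}\frac{\lambda}{G}\,dt .
\end{equation}
If the true hazard is still $\lambda$ but a working hazard $\hat\lambda$ is used, then directly from \eqref{Y},
\begin{equation}\label{mean}
E(Y_{\hat\lambda,r}|X)=\int S\,\frac{G}{\hat G}\,\{dH+r(\lambda-\hat\lambda)dt\}.
\end{equation}
For $r=m$, Fubini's theorem shows that \eqref{mean} equals $\int S\,dH$ for every $\hat\lambda$. This is double robustness.

\section{Extension of RD designs to informative censoring: data structure and assumptions}

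We observe $n$ independent copies of $(O,W)$. Let $P_w$ be the law of $O$ given $W=w$, and write $Pf=\int f\,dP$. We assume the following.
\begin{enumerate}
\item $W$ has a density $g$ that is continuous and positive at $0$.
\item As $w\to0\pm$, $P_w$ converges to the law $P_\pm$ of $O^\pm=(X,T^\pm\wedge C,I(T^\pm\le C))$ under some law $\Pi$ of $(X,T^+,T^-,C)$.
\item Under $\Pi$, $C=C_A\wedge C_D$, where $C_A$ has a known bounded hazard $\ell(t,X)\ge0$ given $(X,T^+,T^-,C_D)$. The dropout time $C_D$ is unrestricted.
\item There is a known $M>0$ such that, for every bounded $f$ and some numbers $\dot f_\pm$,
\[
|P_wf-P_\pm f-\dot f_\pm w|\le Mw^2\sd_{P_\pm}(f)\qquad\text{for }0<\pm w\le1 .
\]
\end{enumerate}
Condition 2 is the usual continuity assumption, together with the requirement that crossing the cutoff changes neither $X$ nor $C$.

Our main case is $\ell=0$, in which Condition 3 says nothing. A positive $\ell$ is a sensitivity parameter, namely a censoring hazard that every subject is known to face. The cause of censoring is not recorded. We say that censoring is \emph{independent with hazard $\lambda$} if $C_D$ has hazard $\lambda-\ell$ given $(X,T^+,T^-)$. The extreme $\ell=\lambda$ describes an analyst who knows the censoring law and knows it to be noninformative.

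Condition 4 bounds the curvature of every regression function in units of standard deviation. By the Cauchy--Schwarz inequality, it holds if the likelihood ratio of subjects' latent types at $w$ relative to $0$ has a second derivative in $w$ of $L^2$ norm at most $2M$. It is thus a quantitative form of the local randomization of Lee (2008).

Fix $g$, $\ell$ and $M$, and let $\mathcal P$ be the set of laws satisfying Conditions 1--4. Let $\mathcal N\subset\mathcal P$ contain those for which $\Pi$ can be chosen with $T^+\le T^-$, so that nobody benefits. Fix $\alpha\in(0,1/2)$. A sequence of tests for benefit is \emph{directionally valid} if
\[
\limsup_{n\to\infty}\ \sup_{\mathcal N}\ P(\text{reject})\le\alpha .
\]
Tests for harm are symmetric. The usual methods do not have this property.

\begin{thm}
For every $H$ and $\ell$, and with no covariates, there is a law in $\mathcal N$ under which treatment shortens half of all lifetimes, and a number $\theta_{KM}>0$, with the following properties.
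\begin{enumerate}
\item[(a)] The same observed law arises from a model with effect $\theta_{KM}$ in which $T$ and $C$ are independent given $W$, with bounded hazards that depend on the side of the cutoff. Every estimator consistent in that model therefore converges to $\theta_{KM}$.
\item[(b)] If $m$ is computed on each side from the limiting Kaplan--Meier curve, the mean of the DR transformation jumps by $\theta_{KM}$ at the cutoff, for every working censoring hazard.
\end{enumerate}
\end{thm}

So no estimator can protect against both treatment-dependent censoring and informative censoring. Better estimation of the working models does not remove the problem.

\section{Proposed Methodology}

\subsection{Sign-preserving transformations}

Suppose that $q_+$ is applied above the cutoff and $q_-$ below it. Call the pair \emph{sign-preserving} if, for every $\Pi$ satisfying Condition 3, the jump $P_+q_+-P_-q_-$ is nonnegative when $T^+\ge T^-$ and nonpositive when $T^+\le T^-$. Define a random signed measure on $[0,1]$ by
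\[
\Omega(dt)=\frac{I(C>t)}{G(t)}\big[dH(t)-r(t)\{\lambda(t)-\ell(t)\}dt\big]+I(C=C_D)\frac{r(t)}{G(t)}\delta_C(dt),
\]
where $\delta_C$ is the point mass at $C$.

\begin{thm}
Let $\lambda$ be a bounded working hazard.
\begin{enumerate}
\item[(a)] For every bounded $r$ and every $\Pi$ satisfying Condition 3,
\begin{equation}\label{weights}
P_+Y_{\lambda,r}-P_-Y_{\lambda,r}=E\int\{I(T^+>t)-I(T^->t)\}\,\Omega(dt).
\end{equation}
If censoring is independent with hazard $\lambda$, then $E\{\Omega(dt)|X,T^+,T^-\}=dH(t)$ and \eqref{weights} equals $\theta$.
\item[(b)] A pair of bounded transformations, censoring unbiased for $\lambda$, is sign-preserving if and only if $q_+=q_-=Y_{\lambda,r}$, where for every $x$
\begin{equation}\label{cap}
r\ge0\quad\text{for all }t\in(0,1],\qquad r(\lambda-\ell)\le H'\quad\text{for almost all }t.
\end{equation}
\end{enumerate}
\end{thm}

Under \eqref{cap} the measure $\Omega$ is nonnegative. Each moment of life gained then counts toward the estimand and each moment lost counts against it, whether or not $\lambda$ is correct.

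The upper bound in \eqref{cap} has a simple reading. A transformation credits a censored subject with $r$, and pays for this by charging those who remain at rate $r\lambda$. A subject who would never drop out recovers only $r\ell$ on average. If the net charge exceeds $H'$, that subject scores worse by living longer. Since \eqref{weights} is linear in $\Pi$, an arbitrarily small group of such subjects can then produce the wrong sign.

The asymptotic variance of a local linear RD estimator with response $q$ is proportional to $V(q)=\Var_{P_+}(q)+\Var_{P_-}(q)$. As in Noack, Olma and Rothe (2021), we may subtract a function $\eta(X)$ from the response without changing the jump. Throughout, a ratio $H'/0$ is read as $\infty$.

\begin{thm}
Suppose that censoring is independent with bounded hazard $\lambda$. Over bounded $r$ satisfying \eqref{cap} and bounded $\eta$, the variance $V(Y_{\lambda,r}-\eta)$ is minimized by
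\begin{equation}\label{rstar}
r_*=\min\Big\{\frac{S_+m_++S_-m_-}{S_++S_-},\ \frac{H'}{\lambda-\ell}\Big\},\qquad
\eta_*=\frac12E\{H(T^+)+H(T^-)|X\},
\end{equation}
where $m_\pm$ is the mean residual life of $T^\pm$ and $r_*=0$ where $S_++S_-=0$. If $S_+=S_-=S$, the minimum is $2\sigma_*^2$, where
\begin{equation}\label{sigma}
\sigma_*^2=\sigma_{DR}^2+E\int\Big(m-\frac{H'}{\lambda-\ell}\Big)_+^2\,\frac{S\lambda}{G}\,dt,\qquad
\sigma_{DR}^2=E\Var(Y_{\lambda,m}|X).
\end{equation}
\end{thm}

In a fuzzy design in which $C$ is also independent of $Z^\pm$ given $(X,T^+,T^-)$, identity \eqref{rep} shows that the covariance of $Y_{\lambda,r}$ with the treatment received does not depend on $r$. The same $r_*$ is therefore optimal for the ratio estimator. For the same reason, the covariance conditions in Theorem 2 of Cho, Hu and Ghosh (2019) hold automatically, with equality.

\subsection{Estimation and variance estimation}

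For $u\ge0$ let
\[
\varphi(u)=\operatorname{sign}(1-du)\,(|1-du|-u^2)_+,\qquad K(u)=\Big(1-\frac{u^2}{|1-du|}\Big)_+ ,
\]
where the constant $d$ minimizes $J=\int_0^\infty\varphi^2$. The kernel $K$ is continuous and vanishes outside some interval $[0,u_0]$. Let $h=cn^{-1/5}$ for a fixed $c>0$, and call $\{|W|\le u_0h\}$ the window.

From the observations outside the window, fit working models $\hat\lambda$, $\hat m$ and $\hat\eta$ by any method. We require only that they take values in $[0,B]$ for a fixed $B$. On both sides of the cutoff, use the response
\[
\hat Y=Y_{\hat\lambda,\hat r}(O)-\hat\eta(X),\qquad \hat r=\min\{\hat m,\ H'/(\hat\lambda-\ell)_+\}.
\]
Let $k_i$ be the weight of subject $i$ in the intercept of the local linear fit on that subject's side, with kernel $K(|W_i|/h)$. Let $\mathcal I_\pm$ index the subjects in the window on each side, and put
\[
\hat\theta=\sum_{\mathcal I_+}k_i\hat Y_i-\sum_{\mathcal I_-}k_i\hat Y_i,\qquad
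s_\pm^2=\sum_{\mathcal I_\pm}k_i^2,\qquad \beta_\pm=\sum_{\mathcal I_\pm}|k_i|W_i^2 .
\]
Let $\hat\sigma_\pm^2$ be the sample variance of $\hat Y_i$ over $\mathcal I_\pm$, plus $1/\log n$. With $z_\alpha=\Phi^{-1}(1-\alpha)$, the confidence limits are
\[
L_n,\,U_n=\hat\theta\mp\Big\{M(\hat\sigma_+\beta_++\hat\sigma_-\beta_-)+z_\alpha(\hat\sigma_+^2s_+^2+\hat\sigma_-^2s_-^2)^{1/2}\Big\}.
\]
If a local linear fit is undefined, the limits are infinite. We declare a benefit if $L_n>0$ and a harm if $U_n<0$.

\subsection{Asymptotic Theory}

Let $\vartheta_n=P_+\hat Y-P_-\hat Y$, with the working models held fixed. By Theorem 2, $\vartheta_n$ weights individual effects nonnegatively. Write $\|f\|_1=E\int|f(t,X)|dt$, where $X$ has its law at the cutoff.

\begin{thm}
Assume Conditions 1--4, and let the working models be arbitrary as in Section 4.2.
\begin{enumerate}
\item[(a)] Uniformly over $\mathcal P$, $\hat\theta-\vartheta_n=O_p(n^{-2/5})$, and each of $P(L_n>\vartheta_n)$ and $P(U_n<\vartheta_n)$ is at most $\alpha+o(1)$. In particular, the test that rejects when $L_n>0$ is directionally valid.
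\item[(b)] If censoring is independent with hazard $\lambda$, then
\begin{equation}\label{product}
|\vartheta_n-\theta|\le e^B\{H(\infty)+B\}\,\|\tau\|_\infty\|\hat\lambda-\lambda\|_1 .
\end{equation}
Along any sequence of such laws for which the right side is $o_p(n^{-2/5}/\log n)$, part (a) holds with $\theta$ in place of $\vartheta_n$.
\end{enumerate}
\end{thm}

The condition in (b) holds for every effect size if $\lambda$ is estimated at a parametric rate. For effects of order $n^{-2/5}$, an error of $o_p(1/\log n)$ in $\hat\lambda$ is enough.

We now compare the test with all other tests. Fix a \emph{regular baseline}, which consists of:
\begin{itemize}
\item a law for $X$;
\item a bounded hazard $\lambda\ge\ell$;
\item a survival function $S$ whose density on $(0,1]$ is bounded and bounded away from zero, with $S(1)$ bounded away from zero, all uniformly in $x$.
\end{itemize}
Let $r_*$, $\eta_*$ and $\sigma_*>0$ be given by \eqref{rstar} and \eqref{sigma} with $S_\pm=S$. Put
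\[
\theta_n=4M\sigma_*h^2,\qquad \kappa=M\{8Jg(0)c^5\}^{1/2}.
\]
Let $\mathcal A_n(R)$ be the set of laws in $\mathcal P$ such that, at the cutoff, $X$ has its baseline law, censoring is independent with hazard $\lambda$, $S_-=S$, the curve $\tau$ is Lipschitz in $t$ with constant $Rn^{-2/5}$, and $\theta\ge\theta_n$. The curve $\tau$ may change sign.

\begin{thm}
Assume Conditions 1--4 and fix a regular baseline.
\begin{enumerate}
\item[(a)] Fix $R$. If $\|\hat\lambda-\lambda\|_1+\|\hat r-r_*\|_1+\|\hat\eta-\eta_*\|_1\to0$ in probability, uniformly over $\mathcal A_n(R)$, then
\[
\liminf_{n\to\infty}\ \inf_{\mathcal A_n(R)}P(L_n>0)\ge\Phi(\kappa-z_\alpha).
\]
\item[(b)] Every directionally valid sequence of tests satisfies
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\ \inf_{\mathcal A_n(R)}P(\text{reject})\le\Phi(\kappa-z_\alpha).
\]
\item[(c)] Let $\ell=0$. Parts (a) and (b) also hold in a fuzzy design in which tests may use the treatment received, $Z$. Here Conditions 2 and 4 apply to $(O,Z)$, and independent censoring includes independence from $Z^\pm$. The baseline also fixes the law of $(Z^+,Z^-)$ given $(X,T^-)$, with $P(Z^+>Z^-|X,T^-)$ bounded away from zero.
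\end{enumerate}
\end{thm}

The bound in (b) holds even for tests that know the baseline. In (a), consistency of $\hat r$ follows from that of $\hat\lambda$ and $\hat m$ if $H'+\lambda-\ell>0$ almost everywhere, or if $\ell=\lambda$ and we set $\hat\lambda=\ell$.

When $\ell=\lambda$ the cap disappears and $\sigma_*=\sigma_{DR}$. Theorem 5 then says that the DR transformation is optimal among all tests. In general, the smallest effect detectable with a given power is proportional to $\sigma_*n^{-2/5}$. Protection against informative censoring therefore multiplies the asymptotically required sample size by exactly
\begin{equation}\label{price}
(\sigma_*/\sigma_{DR})^{5/2}.
\end{equation}
It is free if and only if $m(\lambda-\ell)\le H'$ almost everywhere.

The comparison is local because only small effects carry a price. Suppose that $\theta\ne0$ is fixed and that both $\hat\theta$ and the usual DR estimator $\hat\theta_{DR}$ are consistent. The median of $\hat\theta/2$, $\hat\theta_{DR}$ and $2\hat\theta$ always has the sign of $\hat\theta$, and it equals $\hat\theta_{DR}$ with probability tending to one.

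\subsection{Bandwidth selection}

To aim at power $p>\alpha$, solve $\kappa=z_\alpha+\Phi^{-1}(p)$. This gives
\[
h=\left[\frac{\{z_\alpha+\Phi^{-1}(p)\}^2}{8Jg(0)M^2n}\right]^{1/5}.
\]
Because Condition 4 is standardized, this bandwidth does not involve $H$, $S$ or $G$. Theorem 5(b), applied with a smaller $c$, shows that no directionally valid test guarantees power $p$ at any fixed fraction of $\theta_n$ below one.

\section{Examples}

In this section $\ell=0$, so nothing is assumed about the dependence.

\emph{Restricted mean and log time.} Let $H$ be concave on $[0,1]$ with $H(\infty)=H(1)$. Then $m(t)\le H(1)-H(t)\le H'(t)(1-t)$. Hence the protection is free, for every regular baseline, whenever
\[
\lambda(t)\le1/(1-t).
\]
This covers any constant hazard that censors at most $1-e^{-1}\approx63\%$ of subjects by the horizon. It also covers uniform censoring on an interval that starts at zero and extends past the horizon, such as the censoring law in the simulations of Cho, Hu and Ghosh (2019) with any horizon below 50. In these cases the optimal transformation is the DR transformation with $m$ pooled across the cutoff.

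\emph{Survival probability.} Let $H(T)=I(T>1)$ and $\lambda>0$, with no covariates. Now $H'=0$, so \eqref{cap} forces $r=0$ almost everywhere. Essentially the only sign-preserving transformation is $I(\tilde T>1)/G(1)$, a version of the reduced-sample estimator that Kaplan and Meier (1958) compared with their own. Its variance is $\sigma_*^2=S(1)/G(1)-S(1)^2$.

Suppose that the event hazard $a$ and the censoring hazard $\lambda$ are constant. Since $m=S(1)/S$, the integral in \eqref{sigma} is
\[
S(1)^2\int\lambda e^{(a+\lambda)t}dt=\frac{\lambda}{a+\lambda}\sigma_*^2 .
\]
So the factor \eqref{price} equals $(1+\lambda/a)^{5/4}$. Table 1 gives some values.

\begin{table}[!ht]
\centering
\begin{tabular}{l|ccccc}\hline
Censorings per event, $\lambda/a$ & 0.1 & 0.5 & 1 & 3 & 10\\
Sample size factor & 1.13 & 1.66 & 2.38 & 5.66 & 20.0\\ \hline
\end{tabular}
\caption{Cost of directional validity for a survival probability with constant hazards}
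\end{table}

These costs are worst cases over effect curves with a given $\theta$, including curves that change sign. A nonparametric confidence interval for $\theta$ has to handle such curves. A test aimed only at ordered survival curves can be cheaper.

\section{Conclusion}

If treatment does not affect censoring, conclusions about the direction of an RD effect need not rest on independent censoring. The DR transformation has to be pooled across the cutoff and capped, and under the conditions of Theorem 5 no other test does better. The choice of outcome matters: under moderate censoring a restricted mean can be protected for free, while a survival probability cannot. Theorems 1--3 concern only the pair $(P_+,P_-)$, so they also apply to two-arm randomized trials.

The guarantee has limits. Under informative censoring the estimand is the weighted effect \eqref{weights}, and not $\theta$. A significant positive result shows that some subjects benefit, but it does not exclude harm to others. As in other bias-aware RD methods, the constant $M$ must be supplied. Unbounded outcomes, and horizons at which $G$ vanishes, are not covered.

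\appendix
\section*{Supplementary Materials}

\section{Calculation of the local linear weights}

As a function of $d$, the integral $\int_0^\infty(|1-du|-u^2)_+^2du$ is finite and convex, and it tends to infinity with $|d|$. Its derivative is $-2\int_0^\infty u\varphi$. So a minimizer exists, and at it $\int_0^\infty u\varphi=0$. From the definition of $\varphi$,
\begin{equation}\label{phi}
\varphi(0)=1,\qquad|\varphi(u)-(1-du)|\le u^2,\qquad(1-du)\varphi=\varphi^2+u^2|\varphi| .
\end{equation}
Put $I_0=\int_0^\infty\varphi$ and $I_2=\int_0^\infty u^2|\varphi|$. Integrating the last identity gives $I_0=J+I_2$.

\begin{lemma}
With probability tending to one the weights exist, and $\sum_{\mathcal I_\pm}k_i=1$ and $\sum_{\mathcal I_\pm}k_iW_i=0$. Moreover $\max_i|k_i|=O_p\{(nh)^{-1}\}$ and, in probability,
\[
nh\,s_\pm^2\to\frac{J}{g(0)I_0^2},\qquad h^{-2}\beta_\pm\to\frac{I_2}{I_0}.
\]
\end{lemma}

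\begin{proof}
Put $u_i=|W_i|/h$. On either side, $k_i=K(u_i)(\hat a_0+\hat a_1u_i)/\{nhg(0)\}$, where $(\hat a_0,\hat a_1)$ solves the two stated equations. By Chebyshev's inequality, the matrix of this linear system converges to the positive definite matrix $\int_0^\infty(1,u)^T(1,u)K(u)du$. Since $\varphi=(1-du)K$ and $\int_0^\infty u\varphi=0$, the limiting solution is $(1,-d)/I_0$. Hence $k_i=\{\varphi(u_i)/I_0+o_p(1)\}/\{nhg(0)\}$ uniformly in the window. The stated limits follow from Chebyshev's inequality again.
\end{proof}

\section{Proofs of the main results}

Let $\nu$ be a signed measure on records that has densities on $(0,1]$ given $X$. Write $y_\nu(t)$ for its conditional mass on $\{\tilde T>t\}$ and $b_\nu(t)$ for its conditional density of censored records. If $\nu$ has total mass zero given $X$, then by \eqref{Y},
\begin{equation}\label{obs}
\nu(Y_{\lambda,r}-\eta)=E\int\frac1G\Big[y_\nu\{dH-r(\lambda-\ell)dt\}+r(b_\nu-\ell y_\nu)dt\Big].
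\end{equation}
Let $G_\ell(t)=\exp(-\int_0^t\ell)$. The next lemma is an explicit monotone coupling in the spirit of Strassen (1965).

\begin{lemma}
Let $P_+$ and $P_-$ be laws of records with densities as above and the same law of $X$. Write $y_\pm$ and $b_\pm$ for the corresponding functions. If
\[
y_+\le y_-\qquad\text{and}\qquad0\le b_+-\ell y_+\le b_--\ell y_-,
\]
then $P_\pm$ are generated by a law $\Pi$ that satisfies Condition 3 and has $T^+\le T^-$.
\end{lemma}

\begin{proof}
Work given $X$, and let $e_\pm$ be the densities of observed events. Put
\[
\tilde y_\pm=y_\pm/G_\ell,\qquad\tilde e_\pm=e_\pm/G_\ell,\qquad\tilde b_\pm=(b_\pm-\ell y_\pm)/G_\ell .
\]
Then $\tilde y_\pm(0)=1$ and $-\tilde y_\pm'=\tilde e_\pm+\tilde b_\pm$, so these functions define laws of records. Censoring those records by an independent $C_A$ with hazard $\ell$ returns $P_\pm$. It remains to generate them from $(T^+,T^-,C_D)$.

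Both laws contain censored records with density $\tilde b_+$. Generate this common part by taking $T^+=T^-=\infty$ and giving $C_D$ the density $\tilde b_+$. The two remainders have equal mass, and the remainder on the plus side has no censored records. Their tail functions are $\tilde y_\pm(t)-\int_t^1\tilde b_+$, which are ordered. The quantile coupling therefore gives recorded times $t^+\le t^-$.

Set $T^+=t^+$. If the record on the minus side is uncensored, set $T^-=t^-$ and $C_D=\infty$. Otherwise set $T^-=\infty$ and $C_D=t^-$. In both cases $T^+\le T^-$ and $T^+\le C_D$, so both records are reproduced.
\end{proof}

For a regular baseline, let $P_0$ be the law of $O$ when $T$ has survival function $S$ and censoring is independent with hazard $\lambda$. Let $q_*=Y_{\lambda,r_*}-\eta_*$. The following lemma is the key to the lower bound. It shows that the direction $q_*P_0$ is nearly the difference between a beneficial effect under independent censoring and a harmful effect on subjects who never drop out.

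\begin{lemma}
Fix a regular baseline and $\delta>0$. There are a bounded function $q(O)$ with $E_0(q|X)=0$, a bounded function $\psi(t,x)\ge0$, and a function $\dot\tau(t,x)$ that is uniformly Lipschitz in $t$ with $\dot\tau(0,x)=0$, such that the following holds. Let $\Gamma$ be the signed measure with $y_\Gamma=G\dot\tau$ and $b_\Gamma=\lambda G\dot\tau$, and let $\nu=qP_0$. Then
\begin{gather}
y_{\Gamma-\nu}=-\psi,\qquad b_{\Gamma-\nu}-\ell y_{\Gamma-\nu}=0,\label{cone}\\
|P_0q^2-\sigma_*^2|<\delta,\qquad\Big|E\int\dot\tau\,dH-\sigma_*^2\Big|<\delta.\label{near}
\end{gather}
\end{lemma}

\begin{proof}
Let $\psi\ge0$ be uniformly Lipschitz in $t$ and vanish at $t=0$ and $t=1$. It is chosen below. Define
\[
r=m-\frac{(\lambda-\ell)\psi}{\lambda S},\qquad q=Y_{\lambda,r}-\eta_*,\qquad\dot\tau=\frac{y_\nu-\psi}{G},
\]
with $r=m$ where $\lambda=0$. Then $r$ and $q$ are bounded and $E_0(q|X)=0$. The function $y_\nu$ is uniformly Lipschitz and vanishes at $0$, so the same is true of $\dot\tau$.

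For any bounded $f$, identity \eqref{rep} and the martingale covariance formula give
\[
\int f(b_\nu-\lambda y_\nu)dt=E_0\Big(q\int f\,dM_G\,\Big|\,X\Big)=\int f\lambda S(r-m)dt .
\]
Hence $b_\nu-\lambda y_\nu=-(\lambda-\ell)\psi$. By definition $y_{\Gamma-\nu}=-\psi$, and
\[
b_{\Gamma-\nu}=\lambda(y_\nu-\psi)-b_\nu=-\ell\psi .
\]
This proves \eqref{cone}.

Next apply \eqref{obs} with $q_*$ to $\Gamma$ and to $\Gamma-\nu$. The first gives $\Gamma q_*=E\int\dot\tau\,dH$. The second, with \eqref{cone} and $\psi(1)=0$, then gives
\begin{equation}\label{slack}
E\int\dot\tau\,dH=P_0(qq_*)-E\int\frac{\psi}{G}\{H'-r_*(\lambda-\ell)\}dt .
\end{equation}

It remains to choose $\psi$. On the set $\{r_*<m\}$ we have $\lambda>\ell$ and $r_*(\lambda-\ell)=H'$. Put $\psi_*=\lambda S(m-r_*)/(\lambda-\ell)$ on that set and $\psi_*=0$ elsewhere. For $\psi=\psi_*\wedge N$, the last term of \eqref{slack} is zero, and the corresponding $r$ converges boundedly to $r_*$ as $N\to\infty$.

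For fixed $N$, set $\psi_*\wedge N$ to zero near $t=0$ and $t=1$ and mollify it in $t$. This gives admissible functions $\psi$ that converge to $\psi_*\wedge N$ in $L^2$ over $(t,X)$. We can therefore make the last term of \eqref{slack} and the $L^2$ distance from $r$ to $r_*$ as small as we like. Finally,
\[
P_0(q-q_*)^2=E\int(r-r_*)^2\frac{S\lambda}{G}dt,
\]
and $P_0q_*^2=\sigma_*^2$ by \eqref{var}. This proves \eqref{near}.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Let $0<t_0<1/4$, and use the same latent law at every $w$. Half of the subjects have $C_D=\infty$, $T^+$ uniform on $(t_0,2t_0)$ and $T^-=T^++2t_0$. The other half have $T^+=T^-=\infty$. For them, $C_D$ is uniform on $(2t_0,3t_0)$ with probability $9/10$ and is infinite otherwise. Add an independent $C_A$ with hazard $\ell$. This law lies in $\mathcal N$.

On each side, the observed event and censoring hazards are bounded. Independent variables $T$ and $C$ with these hazards give the same law of records (Tsiatis, 1975). The survival function of that $T$ is the limiting Kaplan--Meier curve, and it does not depend on $\ell$.

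Above the cutoff, all deaths precede all dropouts, so the curve falls to $1/2$ at $2t_0$ and stays there. Below the cutoff, the dropouts come first. Ignoring $C_A$, a mass $11/20$ is still at risk at $3t_0$, of which $1/20$ survives. The curve is therefore $1/11$ from $4t_0$ on. The effect in the independent model satisfies
\[
\theta_{KM}\ge-\tfrac12H(4t_0)+\tfrac9{22}\{H(\infty)-H(4t_0)\},
\]
which is positive for small $t_0$. This proves (a). Part (b) follows from \eqref{mean} with $r=m$, applied on each side to the independent model.
\end{proof}

\begin{proof}[Proof of Theorem 2]
(a) Let $T$ be $T^+$ or $T^-$. Split the counting process of observed censoring according to whether $C=C_D$ or $C<C_D$. The first part is the measure $I(T>t)I(C=C_D)\delta_C(dt)$. By Condition 3, the second part has compensator $I(\tilde T>t)\ell(t)dt$ given $(X,T^+,T^-,C_D)$. Substituting in \eqref{Y} gives
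\[
EY_{\lambda,r}=E\int I(T>t)\,\Omega(dt),
\]
and \eqref{weights} follows. Under independent censoring with hazard $\lambda$, the conditional mean of $I(C>t)$ is $G(t)$ and that of $I(C=C_D)\delta_C(dt)$ is $G(\lambda-\ell)dt$. So $\Omega$ has conditional mean $dH$.

(b) If \eqref{cap} holds then $\Omega\ge0$, and sufficiency follows from (a). For necessity, fix $x$ and use laws $\Pi$ under which $(X,T^+,T^-,C_D)$ is not random.

First let $f=q_+-q_-$, viewed as a function of $(\tilde T,\Delta)$. Its mean must be zero whenever $T^+=T^-$. Taking $T^\pm=\infty$ and $C_D=t\le1$ gives
\[
G_\ell(t)f(t,0)+\int_0^tf(u,0)\ell(u)G_\ell(u)du=0 .
\]
By Gronwall's inequality $f(\cdot,0)=0$. Taking $T^\pm=t$ and $C_D=\infty$ then gives $f(t,1)=0$ for every $t$, including $\infty$. So $q_+=q_-=q$, say.

Next put $r(t)=G(t)\{q(t,0)-q(t,1)\}$. The function $f=q-Y_{\lambda,r}$ depends on $\tilde T$ alone. Both of its terms are censoring unbiased, so
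\[
G(t\wedge1)f(t)+\int_0^{t\wedge1}f\lambda G\,du=0\qquad\text{for all }t .
\]
Gronwall's inequality gives $f=0$, that is, $q=Y_{\lambda,r}$.

Finally, take $T^-=C_D=t\le1$ and $T^+=\infty$. Then \eqref{weights} equals $G_\ell(t)r(t)/G(t)$, so $r(t)\ge0$. Take instead $C_D=\infty$ and $T^-=s<T^+=t\le1$. Then \eqref{weights} equals
\[
\int_s^t\frac{G_\ell}{G}\{H'-r(\lambda-\ell)\}du .
\]
This is nonnegative for all $s<t$ only if $r(\lambda-\ell)\le H'$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem 3]
The error $Y_{\lambda,r}-H(T^\pm)$ has mean zero given $(X,T^\pm)$. By \eqref{var},
\[
V(Y_{\lambda,r}-\eta)=\sum_\pm\Var\{H(T^\pm)-\eta(X)\}+E\int\sum_\pm S_\pm\{v_\pm+(m_\pm-r)^2\}\frac{\lambda}{G}dt .
\]
The first sum is minimized by $\eta_*$. At each $(t,x)$ the integrand is a convex quadratic in $r$, minimized at $(S_+m_++S_-m_-)/(S_++S_-)\ge0$. Condition \eqref{cap} confines $r$ to $[0,H'/(\lambda-\ell)]$, so $r_*$ is a constrained minimizer. When $S_+=S_-$, subtracting the value at $r=m$ gives \eqref{sigma}.
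\end{proof}

\begin{proof}[Proof of Theorem 4]
All orders below are uniform over $\mathcal P$. Condition 4 at $|w|=1$ gives $|\dot f_\pm|\le(2+M)\|f\|_\infty$. Hence
\begin{equation}\label{tv}
|P_wf-P_\pm f|\le(2+2M)|w|\,\|f\|_\infty .
\end{equation}
Let $\mathcal F$ be generated by all the $W_i$, the records outside the window and any randomization in the working models. Given $\mathcal F$, the function $\hat Y$ is fixed and is bounded by a constant depending only on $B$ and $H$. The records in the window are independent with laws $P_{W_i}$. Put $\sigma_\pm=\sd_{P_\pm}(\hat Y)$ and $s^2=s_+^2+s_-^2$. By Lemma 1, $s$ and $\beta_\pm$ are of exact order $n^{-2/5}$.

Write $\hat\theta=E(\hat\theta|\mathcal F)+\zeta$ and $\omega^2=\Var(\zeta|\mathcal F)$. The weights reproduce linear functions, so Condition 4 and \eqref{tv} give
\begin{equation}\label{bv}
|E(\hat\theta|\mathcal F)-\vartheta_n|\le M\sum_\pm\sigma_\pm\beta_\pm,\qquad
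\omega^2=\sum_\pm s_\pm^2\{\sigma_\pm^2+O(h)\}.
\end{equation}
Thus $\hat\theta-\vartheta_n=O_p(n^{-2/5})$.

By \eqref{tv} and Chebyshev's inequality, $\hat\sigma_\pm^2=\sigma_\pm^2+1/\log n+O_p(h)$. The $\sigma_\pm$ are bounded. So there is a constant $c_1>0$ such that, with probability tending to one,
\[
M\sum_\pm(\hat\sigma_\pm-\sigma_\pm)\beta_\pm\ge\frac{c_1n^{-2/5}}{\log n},\qquad
\sum_\pm\hat\sigma_\pm^2s_\pm^2\ge\omega^2+\frac{s^2}{2\log n}.
\]
On this event, $L_n>\vartheta_n-c_1n^{-2/5}/\log n$ implies
\[
\zeta>z_\alpha\{\omega^2+s^2/(2\log n)\}^{1/2}.
\]
If $\omega\ge s/\log n$, the Berry--Esseen theorem bounds the conditional probability of the last display by $\alpha+O(\max_i|k_i|/\omega)=\alpha+o_p(1)$. If $\omega<s/\log n$, Chebyshev's inequality bounds it by $2/(z_\alpha^2\log n)$. Therefore
\begin{equation}\label{margin}
P(L_n>\vartheta_n-c_1n^{-2/5}/\log n)\le\alpha+o(1).
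\end{equation}
The argument for $U_n$ is the same. The pair $(\hat\lambda,\hat r)$ satisfies \eqref{cap}, and $\hat\eta(X)$ has the same mean on both sides. By Theorem 2, $\vartheta_n\le0$ on $\mathcal N$. This proves (a).

Under independent censoring, \eqref{mean} gives
\[
\vartheta_n-\theta=E\int\tau\Big\{\Big(\frac G{\hat G}-1\Big)dH+\frac G{\hat G}\,\hat r(\lambda-\hat\lambda)dt\Big\}.
\]
We have $G/\hat G\le e^B$ and $|G/\hat G-1|\le e^B\int|\hat\lambda-\lambda|dt$, which proves \eqref{product}. The last assertion of (b) follows from the margin in \eqref{margin}.
\end{proof}

\begin{proof}[Proof of Theorem 5]
(a) Take any sequence of laws in $\mathcal A_n(R)$. Then $P_-=P_0$, and $dP_+/dP_0=1+O(n^{-2/5})$ uniformly because the baseline is regular. By \eqref{Y} and the assumed consistency, $P_0|\hat Y-q_*|\to0$ in probability. These functions are bounded, so $\sigma_\pm$ and $\hat\sigma_\pm$ converge to $\sigma_*$. By \eqref{product}, $\vartheta_n\ge\theta_n-o_p(h^2)$.

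Lemma 1 and \eqref{bv} now give
\[
\omega=\frac{\sigma_*}{I_0}\Big\{\frac{2J}{nhg(0)}\Big\}^{1/2}\{1+o_p(1)\}.
\]
The bias and the allowance for it are each at most $2M\sigma_*h^2I_2/I_0+o_p(h^2)$. Using $I_0=J+I_2$,
\[
L_n\ge\zeta+4M\sigma_*h^2\frac{J}{I_0}-z_\alpha\omega-o_p(h^2)=\omega\Big\{\frac\zeta\omega+\kappa-z_\alpha-o_p(1)\Big\}.
\]
By the Berry--Esseen theorem, $\zeta/\omega$ is asymptotically standard normal. This proves (a).

(b) We construct one law in $\mathcal A_n(R)$ and one in $\mathcal N$. Take $q,\psi,\dot\tau,\Gamma,\nu$ from Lemma 3 with $\delta<\sigma_*^2$, and put
\[
\sigma^2=P_0q^2,\qquad\dot\theta=E\int\dot\tau\,dH,\qquad\rho=\sigma_*\sigma/\dot\theta,\qquad\epsilon=\theta_n/\dot\theta .
\]
Fix $\gamma>\rho^{1/2}$ and write $\varphi_w=\varphi\{|w|/(\gamma h)\}$. Let $Q_-=P_0$ and $Q_+=P_0+\epsilon\Gamma$. For $\pm w>0$ define
\begin{equation}\label{pair}
P_w^{\rm alt}=Q_\pm\mp\frac\epsilon4(1-\varphi_w)\nu,\qquad
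P_w^{\rm null}=Q_\pm\mp\frac\epsilon4(1+\varphi_w)\nu .
\end{equation}
All these measures have the baseline law of $X$ and have density $1+O(\epsilon)$ relative to $P_0$, uniformly. They are therefore probability measures for large $n$.

\emph{Curvature.} By \eqref{phi} and the Cauchy--Schwarz inequality, the remainder in Condition 4 is, for either law, at most
\[
\frac{\epsilon w^2}{4\gamma^2h^2}|\nu f|\le\frac{\epsilon\sigma w^2}{4\gamma^2h^2}\sd_{P_0}(f)=\frac{\rho}{\gamma^2}Mw^2\sd_{P_0}(f).
\]
Standard deviations under the limit laws at the cutoff equal those under $P_0$ up to a factor $1+O(\epsilon)$, uniformly in $f$. Since $\rho<\gamma^2$, Condition 4 holds for large $n$.

\emph{The alternative.} Its limits at the cutoff are $Q_\pm$. For large $n$, $S+\epsilon\dot\tau$ is a survival function. The laws $Q_-$ and $Q_+$ arise from $S$ and $S+\epsilon\dot\tau$ under independent censoring with hazard $\lambda$. The effect is $\epsilon\dot\theta=\theta_n$. So the law lies in $\mathcal A_n(R)$ for all $R$ above a constant that does not depend on $n$.

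\emph{The null.} Its limits are $P_0+\epsilon\nu/2$ below the cutoff and $P_0+\epsilon\Gamma-\epsilon\nu/2$ above it. They differ by $\epsilon(\Gamma-\nu)$. By \eqref{cone}, $y_+-y_-=-\epsilon\psi\le0$ and, for large $n$,
\[
b_+-\ell y_+=b_--\ell y_-=(\lambda-\ell)G(S+\epsilon\dot\tau/2)\ge0 .
\]
By Lemma 2 the law lies in $\mathcal N$.

\emph{The likelihood ratio.} For one observation, the likelihood ratio of the alternative to the null is $1+\xi$, where
\[
\xi=\operatorname{sign}(W)\frac\epsilon2\varphi_Wq(O)\{1+O(\epsilon)\}.
\]
Under the null, $E\xi=0$, $\sup|\xi|\to0$ and
\[
nE\xi^2=\frac{n\epsilon^2\sigma^2}{4}\,2g(0)\gamma hJ\{1+o(1)\}\to\gamma\rho^2\kappa^2=:\kappa_1^2 .
\]
Expanding $\log(1+\xi)$ and applying Lindeberg's theorem, the log likelihood ratio of the sample converges under the null to $N(-\kappa_1^2/2,\kappa_1^2)$. By the Neyman--Pearson lemma and Le Cam's third lemma (Van der Vaart, 1998), any tests of asymptotic size at most $\alpha$ have limiting power at most $\Phi(\kappa_1-z_\alpha)$. By \eqref{near}, $\rho\to1$ as $\delta\to0$. We may then let $\gamma\to1$, so that $\kappa_1\to\kappa$. This proves (b).

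(c) The test in (a) ignores $Z$, so only (b) needs proof. Let $\bar P_\pm$ be the baseline laws of $(O,Z^\pm)$, and let $\pi_0>0$ be a lower bound for the conditional probability of being a complier. Both laws have $O$-marginal $P_0$, and the compliers contribute at least $\pi_0P_0$ to it.

Put $Q_-=\bar P_-$. Obtain $Q_+$ by changing the law of $T^+$ among compliers only, so that $S_+=S+\epsilon\dot\tau$. This is possible for large $n$, and $dQ_+/d\bar P_+=1+O(\epsilon)$. Use \eqref{pair} with $\nu$ replaced by $q(O)\bar P_\pm$. The $O$-marginals are those of part (b), and the calculations for curvature, the alternative and the likelihood ratio are unchanged.

It remains to generate the null limits from a fuzzy design. Give the always-takers the records with $Z=1$ below the cutoff, and give the never-takers the records with $Z=0$ above it. For these subjects take $T^+=T^-$. Subtract both measures from each of the two $O$-marginals. The remainders are at least $\{\pi_0-O(\epsilon)\}P_0\ge0$, and they still differ by $\epsilon(\Gamma-\nu)$. After normalization, Lemma 2 with $\ell=0$ generates them from compliers with $T^+\le T^-$. The three groups together reproduce both laws of $(O,Z)$.
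\end{proof}

\end{document}
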